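\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\quad}

\title{\bf High energy capacity regions for fully quantum channels\\ built from generic interferometers}
\author{Claude}
\date{Autonomous unpublished manuscript}

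\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order at high energy, the capacity region for sending quantum information through a generic passive interferometer with $K$ independent single mode senders and two receivers. The receivers split the output modes in any way, and every sender may have a message for each of them. Special cases include the quantum multiple access channel (QMAC) with any number of senders and the two-user quantum interference channel (QIC). With $N$ photons per mode and loss $\lambda$, the unassisted region is an explicit polytope scaled by $\log\Lambda$, where $\Lambda=\min\{N,1/\lambda\}$, up to an error $o(\log\Lambda)$. When $\lambda\le 1/N$ we also obtain the whole trade-off with limited entanglement assistance. A QMAC whose receiver holds $M<K$ modes has unassisted sum capacity $(\frac{KM}{2K-M}+o(1))\log\Lambda$. A beam splitter of any transcendental transmissivity, however small, has capacity $(\frac12+o(1))\log\Lambda$ when its second input is held by a passive helper. The outer bound holds for every interferometer and at every energy. The inner bound uses superpositions of coherent states labelled by a polynomial code.
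\end{abstract}

\section{Introduction}

In a quantum multiple access channel (QMAC), several independent senders transmit quantum states to one receiver, Charlie. In a quantum interference channel (QIC) there is a second receiver, Damru. Yard, Hayden and Devetak \cite{YHD} and Horodecki, Oppenheim and Winter \cite{HOW} expressed the capacity region of the QMAC as a regularised union of coherent information regions. Chakraborty, Nema and Sen \cite{CNS} used rate splitting to prove one-shot inner bounds for both channels, with and without limited entanglement assistance. They pointed out that a sender in the QIC can give up some of her own rate in order to raise that of the other sender. Further one-shot inner bounds for the QMAC appear in \cite{CW,Sen}.

These results say what can be achieved with a given control state. They do not say which control state to choose, or how much one sender can gain from the sacrifice of another. In this paper we answer these questions, to leading order at high energy, for the basic physical model of interference: light passing through a generic network of beam splitters.

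The problem is already non-trivial for one beam splitter of transmissivity $\eta$. If Bob sends the vacuum, Alice's capacity to Charlie is zero for $\eta\le 1/2$, and at most $\log\frac{\eta}{1-\eta}$ otherwise, whatever her energy \cite{WPG}. Bob can instead act as a passive helper \cite{KMWY}. Gaussian helpers were studied in \cite{OMW}. Lami et al.\ \cite{LPGH} showed that suitable non-Gaussian helper states give a positive rate for every $\eta>0$. Wang and Jiang \cite{WJ} showed that ideal GKP states can pass through a beam splitter perfectly, even for both pairs at once, and that the capacity can be infinite without an energy constraint; see also \cite{VLWJ}. They left open the theory of the capacity under an energy constraint. To the best of our knowledge its rate of growth with energy was not known, even for this smallest network.

We consider $K$ senders, each feeding one mode of an interferometer. Charlie holds $M$ output modes and Damru holds the other $M'=K-M$. Each sender has $N$ photons per use, of which a fraction $\lambda$ is lost. We measure rates in units of $\log\Lambda$, where $\Lambda=\min\{N,1/\lambda\}$, and let $\Lambda\to\infty$. Rates in these units are called {\em degrees of freedom}. A mode free of interference has one degree of freedom.

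Suppose that sender $j$ sends $d_j$ degrees of freedom to Charlie and $d_j'$ to Damru. Our main result, Theorem~\ref{thm:main}, says that for a generic interferometer the unassisted region is given by $d_j+d_j'\le1$ and
\[
2\sum_{j=1}^K d_j\le M+\sum_{j\in T}(d_j-d_j'),\qquad
2\sum_{j=1}^K d'_j\le M'+\sum_{j\in T'}(d'_j-d_j),
\]
for all sets $T$ of $M$ senders and $T'$ of $M'$ senders. For $\lambda\le1/N$ the theorem also covers arbitrary limited amounts of entanglement between each sender and each receiver. Here are three consequences, all for generic interferometers.
\begin{enumerate}
\item The unassisted QMAC has $KM/(2K-M)$ degrees of freedom in total. This exceeds $M/2$, no matter how small a fraction of the light reaches Charlie.
\item The beam splitter QIC has the region shown in Figure~\ref{fig:region}. Starting from the symmetric point, a sender gains one qubit for every two that the other gives up. For $\lambda\le1/N$, entanglement between the intended pairs does not enlarge this region.
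\item If every sender has a message for both receivers, the unassisted total is $(M^2+M'^2)/K$.
\end{enumerate}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=6]
\fill[gray!20] (0,0)--(0.5,0)--(0.3333,0.3333)--(0,0.5)--cycle;
\draw[->,thick] (0,0)--(0.65,0) node[right]{Alice};
\draw[->,thick] (0,0)--(0,0.62) node[left]{Bob};
\draw[thick] (0.5,0) node[below]{\footnotesize$(\frac12,0)$}--(0.3333,0.3333) node[above right]{\footnotesize$(\frac13,\frac13)$}--(0,0.5) node[left]{\footnotesize$(0,\frac12)$};
\end{tikzpicture}
\caption{Unassisted degrees of freedom of a beam splitter of transcendental transmissivity. The region is the same for the QMAC and the QIC.}
\label{fig:region}
\end{figure}

The point $(\frac12,0)$ illustrates the coding method. A beam splitter sends coherent states to coherent states, so it acts on well separated amplitudes like a reversible classical gate. After rescaling, inputs $x_1,x_2$ become $y=x_1+Px_2$ at Charlie and $y'=x_2-\bar Px_1$ at Damru. Let Alice send an integer $x_1=\mu$. Let Bob send $x_2=\bar P\rho$, in uniform superposition over integers $\rho$ from a range much longer than that of $\mu$. Then
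\[
y=\mu+|P|^2\rho,\qquad y'=\bar P(\rho-\mu).
\]
If $|P|^2$ is irrational, $y$ determines both $\mu$ and $\rho$. Charlie coherently replaces $\rho$ by $\rho-\mu$. That register is now entangled with Damru in a state almost independent of $\mu$, so the message has been recovered coherently. It accounts for about half of the bits that Charlie had to resolve.

We call this method {\em coherent alignment}. In general, all messages must be recovered and decoupled at the same time, and meeting the outer bound leaves no dimension to spare. Our main technical contribution is a polynomial code that does this at every point of the region. The code needs the channel to vary in a prescribed way from one use to the next. We run it on a constant channel by treating the gains as indeterminates and substituting different values for them in each use.

\paragraph{Related Works:}
Interference alignment was developed for classical channels by Cadambe and Jafar \cite{CJ}, and for constant gains by Motahari et al.\ \cite{MGMK}. Algebraic independence as a sufficient condition appears in \cite{SB}. Combining matched channel states is the idea of ergodic alignment \cite{NGJV}, and re-evaluating a formal polynomial at a new point is used by Shomorony and Avestimehr \cite{SA}. The example above is a coherent form of structured cooperative jamming, in the spirit of Devetak's passage from private to quantum codes \cite{Dev}. Indeed, the values $\frac12$ and $\frac23$ also occur as classical secure degrees of freedom \cite{XU}. For three senders the answers differ: the classical multiple access wiretap channel has $\frac67$, while our single mode QMAC has $\frac35$. Each of our senders uses a quantum Reed--Solomon code \cite{AB}. Our outer bound rests on a conditional form of Holevo's entropy gain inequality \cite{Hol}, closely related to the results of De Palma and Trevisan \cite{DT}. Classical information over bosonic multiple access channels is studied in \cite{YS,SHGZZ}.

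\section{Organisation of the Paper}
Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:defs} defines the network and states the main theorem. In Section~\ref{sec:I} we construct the polynomial code, and in Section~\ref{sec:II} we turn it into a code for the interferometer. Section~\ref{sec:outer} proves the outer bound. Section~\ref{sec:asymp} combines the two bounds and specialises them to the QMAC and the QIC.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are to base $2$, and $[K]=\{1,\dots,K\}$. The symbols $H$, $I$ and $D(\cdot\|\cdot)$ denote von Neumann entropy, mutual information and relative entropy. The fidelity of $\sigma$ with a pure state $\Phi$ is $\bra\Phi\sigma\ket\Phi$. Coherent states satisfy $|\langle\zeta|\zeta'\rangle|=e^{-\|\zeta-\zeta'\|^2/2}$. We write $\cP_u$ for the polynomials in $z$ of degree less than $u$, over a field that will be clear from the context. For a matrix $G$, the submatrix with columns in $T$ is $G_T$.

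\subsection{Entropies}
We take entropies only of finite dimensional systems and of finitely many modes with finite mean photon number. They are therefore finite and obey the usual inequalities. In particular we use data processing, the bound $I(X:Y)\le2H(X)$, and weak monotonicity, $H(X|Y)+H(X|Y')\ge0$.

The {\em centred photon number} of a mode is $\langle\hat a^\dagger\hat a\rangle-|\langle\hat a\rangle|^2$. A mode with centred photon number $x$ has entropy at most $g(x)=(x+1)\log(x+1)-x\log x$. The function $g$ is increasing and concave, and $g(x)=\log x+O(1)$ as $x\to\infty$.

\begin{fact}\label{fact:fano}
If $\sigma^{R\hat R}$ has fidelity $1-\epsilon$ with a maximally entangled state $\Phi$ of rank $|R|=|\hat R|$, then $I(R:\hat R)\ge 2(1-2\epsilon)\log|R|-2$.
\end{fact}
\begin{proof}
Apply the measurement $\{\Phi,\mathbb I-\Phi\}$ to both arguments of $-H(R|\hat R)=D(\sigma\|\mathbb I\otimes\sigma^{\hat R})$. This gives $-H(R|\hat R)\ge(1-2\epsilon)\log|R|-1$. Now use $H(R)\ge-H(R|\hat R)$.
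\end{proof}

\subsection{Miscellaneous Useful Facts}
\begin{fact}[Rado \cite{Rado}]\label{fact:rado}
Let $V_1,\dots,V_l$ be finite sets of vectors. Suppose that, for every $i$, the union of any $i$ of these sets spans a space of dimension at least $i$. Then one can choose a vector from each set so that the chosen vectors are linearly independent.
\end{fact}

\begin{fact}[Hashing \cite{BDSW}]\label{fact:hash}
Let blocks of $l$ qubits suffer iid Pauli errors with distribution $p$. For every positive rate below $l-H(p)$ qubits per block, there are stabiliser codes that correct the error with probability tending to $1$.
\end{fact}

\section{Quantum Channel Capacities: Definitions and Main Result}\label{sec:defs}
\subsection{Entanglement Transmission over an Interferometer}
Fix $1\le M<K$ and put $M'=K-M$. Let $U$ be a $K\times K$ unitary matrix. Call its first $M$ rows $G$ and its last $M'$ rows $G'$. In one use of the channel, the mode of each sender first passes through a pure loss channel of transmissivity $1-\lambda$, where $0\le\lambda<1$. The $K$ modes then pass through the interferometer, which acts on coherent states by
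\[
\ket{\zeta}\longmapsto\ket{G\zeta}^C\ket{G'\zeta}^D,\qquad\zeta\in\C^K.
\]
Charlie receives $C$ and Damru receives $D$.

\begin{definition}{\bf[Codes and Achievable Rates]}
In a code of length $n$, sender $j$ holds one half of each of four maximally entangled states. The other halves are a reference $R_j$, a reference $R'_j$, a system $B_j$ held by Charlie, and a system $B'_j$ held by Damru. She applies a CPTP map from her halves to $n$ modes, and the resulting state has mean photon number at most $nN$.

After $n$ channel uses, Charlie applies a CPTP map to produce $\hat R_1,\dots,\hat R_K$, and Damru applies one to produce $\hat R'_1,\dots,\hat R'_K$. The error is one minus the fidelity of the final state with $\bigotimes_j\Phi^{R_j\hat R_j}\otimes\Phi^{R'_j\hat R'_j}$.

The tuple $(Q_j,Q'_j,E_j,E'_j)_{j\in[K]}$ is {\em achievable} if there is a sequence of codes with $n\to\infty$, error tending to $0$, $\frac1n\log|R_j|\to Q_j$ and $\limsup\frac1n\log|B_j|\le E_j$, and likewise for the primed systems. The tuple $(Q_j,Q_j')_j$ is {\em achievable without assistance} if all $B_j$ and $B'_j$ can be taken to be trivial.
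\end{definition}

The senders share no entanglement with each other, and there is no classical communication. For the QMAC we set $Q'_j=E'_j=0$, so that $D$ is simply the environment.

\begin{definition}{\bf[Generic Interferometer]}\label{def:generic}
We call $U$ {\em generic} if, after multiplying its columns by suitable phases, the following holds for every $T\subset[K]$ of size $M$. The matrix $G_T$ is invertible, and the $2MM'$ entries of $P=G_T^{-1}G_{T^c}$ and of its complex conjugate $\bar P$ are algebraically independent over $\Q$.
\end{definition}

The senders can apply the phases themselves, so we assume that this has been done. Haar almost every $U$ is generic, since $P$ is a coordinate chart for the row space of $G$ and so has a density. A beam splitter of transcendental transmissivity $\eta$ is generic: here $P\bar P=((1-\eta)/\eta)^{\pm1}$, and the phase $P/\bar P$ can be chosen freely.

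\subsection{The Degrees of Freedom Region}
\begin{definition}\label{def:region}
Let $\cR$ be the set of non-negative tuples $(d_j,d'_j,e_j,e'_j)_{j\in[K]}$ for which there exist numbers $s_j,s'_j$ satisfying
\begin{gather}
d_j\le s_j\le d_j+e_j,\qquad d'_j\le s'_j\le d'_j+e'_j,\qquad s_j+s'_j\le1\qquad\text{for all }j,\label{eq:R1}\\
2\sum_{j=1}^Kd_j\le M+\sum_{j\in T}(s_j-s'_j)\qquad\text{whenever }|T|=M,\label{eq:R2}\\
2\sum_{j=1}^Kd'_j\le M'+\sum_{j\in T'}(s'_j-s_j)\qquad\text{whenever }|T'|=M'.\label{eq:R3}
\end{gather}
\end{definition}

One can think of $s_j$ as the share of sender $j$'s mode devoted to Charlie, counting both her message and the ebits that she actually uses. The set $\cR$ is a convex polyhedron, invariant under permutations of the senders.

\begin{theorem}\label{thm:main}
Let $U$ be generic. Consider any sequence of parameters $(N,\lambda)$ along which $\Lambda=\min\{N,1/\lambda\}$ tends to infinity.
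\begin{enumerate}
\item[(a)] A tuple $(d_j,d'_j)_j$ is a limit of tuples $(Q_j,Q'_j)_j/\log\Lambda$, with $(Q_j,Q'_j)_j$ achievable without assistance, if and only if $(d_j,d'_j,0,0)_j\in\cR$.
\item[(b)] Suppose that $\lambda\le1/N$ along the sequence. Then a tuple $(d_j,d'_j,e_j,e'_j)_j$ is a limit of achievable tuples divided by $\log\Lambda$ if and only if it lies in $\cR$.
\end{enumerate}
\end{theorem}

\section{Coherent Alignment I}\label{sec:I}
In this section we construct a linear code for a formal channel whose gains are indeterminates. Only linear algebra is involved.

Fix even integers $n>0$ and $k_j,k'_j\ge0$ with $k_j+k'_j\le n$. Fix also integers $0\le q_j\le k_j$ and $0\le q'_j\le k'_j$. The code has $n$ slots. Sender $j$ sends $q_j$ symbols to Charlie with the help of $k_j-q_j$ key symbols that she shares with him, and similarly for Damru. The keys will later become ebits. Put
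\[
b_j=\tfrac12(n-k_j-k'_j),\qquad u_j=b_j+k_j,\qquad u'_j=b_j+k'_j=n-u_j.
\]
Let $T$ be a set of $M$ indices with the smallest values of $u_j$, and let $S=[K]\setminus T$. We assume that
\begin{equation}\label{eq:count}
\sum_{j=1}^Kq_j\le\sum_{m\in T}u_m,\qquad\sum_{j=1}^Kq'_j\le\sum_{j\in S}u'_j.
\end{equation}
These are the integer forms of the tightest inequalities in \eqref{eq:R2} and \eqref{eq:R3}.

\subsection{An Interpolation Lemma}
Let $\alpha_{jm},\beta_{jm}$ be indeterminates, for $j\in S$ and $m\in T$, and let $\F=\Q(\alpha,\beta)$. Suppose that we are given polynomials $\pi_{jm}\in\Q[z]$ of degree at most $u_j-u_m=u'_m-u'_j$. For an array of scalars $\gamma=(\gamma_{jm})$, define
\begin{align*}
\Gamma(\gamma)&=\Big\{f\in\bigoplus_{j\in[K]}\cP_{u_j}:\ f_j=\sum_{m\in T}\gamma_{jm}\pi_{jm}f_m\ \text{ for all }j\in S\Big\},\\
\Gamma'(\gamma)&=\Big\{f\in\bigoplus_{j\in[K]}\cP_{u'_j}:\ f_m=-\sum_{j\in S}\gamma_{jm}\pi_{jm}f_j\ \text{ for all }m\in T\Big\}.
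\end{align*}
By the degree bound on $\pi_{jm}$, the components indexed by $T$ can be chosen freely in $\Gamma(\gamma)$. Those indexed by $S$ can be chosen freely in $\Gamma'(\gamma)$.

\begin{lemma}{\bf[Interpolation Lemma]}\label{lem:interp}
One can choose non-zero polynomials $\pi_{jm}$, and for each $j$ disjoint sets $\cD_j,\cD'_j\subset\Q$ of sizes $q_j,q'_j$, with the following property. For $\gamma\in\{\alpha,\beta\}$, the evaluation maps
\[
f\mapsto(f_j(w))_{j\in[K],\,w\in\cD_j}\ \text{ on }\Gamma(\gamma),\qquad
f\mapsto(f_j(w))_{j\in[K],\,w\in\cD'_j}\ \text{ on }\Gamma'(\gamma)
\]
are surjective over $\F$.
\end{lemma}
\begin{proof}
It suffices to work over $\Q$ with all $\gamma_{jm}=1$. Indeed, a minor that is non-zero at this point is a non-zero polynomial in $\gamma$. Write $\Gamma,\Gamma'$ for the two spaces at this point.

For $J\subset[K]$, consider the projection of $\Gamma$ onto the components in $J$. Its rank is $\sum_{m\in J\cap T}u_m$ plus the rank of the map
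\[
\bigoplus_{m\in T\setminus J}\cP_{u_m}\longrightarrow\bigoplus_{j\in J\cap S}\cP_{u_j},\qquad(f_m)_m\longmapsto\Big(\sum_m\pi_{jm}f_m\Big)_j.
\]
By Lemma~\ref{lem:stair} in the Appendix, this map has maximal rank for some choice of the $\pi_{jm}$. It therefore has maximal rank on a non-empty Zariski open set of choices. On that set the projection has rank
\[
\min\Big\{\sum_{m\in T}u_m,\ \sum_{j\in J}u_j\Big\}\ \ge\ \sum_{j\in J}q_j,
\]
where we used \eqref{eq:count} and $q_j\le u_j$. The same argument applies to $\Gamma'$, with $T$ and $S$ interchanged. Choose non-zero rational $\pi_{jm}$ in the intersection of these finitely many open sets.

Let $V_j$ consist of the functionals $f\mapsto f_j(w)$ on $\Gamma$, for $w\in\{1,\dots,n\}$. Since $u_j\le n$, the span of $\bigcup_{j\in J}V_j$ has dimension equal to the rank just computed. Apply Fact~\ref{fact:rado} to the family that contains $q_j$ copies of $V_j$ for each $j$. The independent representatives give the sets $\cD_j$. Repeating this for $\Gamma'$ with the points $\{-1,\dots,-n\}$ gives the sets $\cD'_j$.
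\end{proof}

\subsection{The Polynomial Code}
Enlarge $\cD_j$ and $\cD'_j$ to disjoint sets $\cW_j,\cW'_j\subset\Q$ of sizes $k_j,k'_j$. Put
\[
v_j(z)=\prod_{w\in\cW_j}(z-w),\qquad v'_j(z)=\prod_{w\in\cW'_j}(z-w).
\]
Choose distinct rationals $z_1,\dots,z_n$ at which none of the $v_j$, $v'_j$ and $\pi_{jm}$ vanishes.

A {\em codeword} is a tuple $x=(x_1,\dots,x_K)$ with $x_j\in\cP_{k_j+k'_j+b_j}$ over $\F$. Sender $j$ sends $x_j(z_t)$ in slot $t$. These $n$ values determine $x_j$, because $k_j+k'_j+b_j\le n$. We use the following linear coordinates on codewords:
\begin{itemize}
\item the {\em data} $\mu$ and $\mu'$, which are the values of the $x_j$ on $\cD_j$ and on $\cD'_j$;
\item the {\em keys} $\kappa$ and $\kappa'$, which are the values on $\cW_j\setminus\cD_j$ and on $\cW'_j\setminus\cD'_j$;
\item the {\em mask} $\rho$, which lists the $b_j$ coefficients of the quotient of each $x_j$ on division by $v_jv'_j$.
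\end{itemize}
Each coordinate belongs to a single sender. The {\em formal channel} gives Charlie and Damru, respectively,
\begin{align}
y_{m,t}&=x_m(z_t)+\sum_{j\in S}\beta_{jm}\,\frac{\pi_{jm}v_m}{v_j}(z_t)\;x_j(z_t),&&m\in T,\label{eq:y}\\
y'_{j,t}&=x_j(z_t)-\sum_{m\in T}\alpha_{jm}\,\frac{\pi_{jm}v'_j}{v'_m}(z_t)\;x_m(z_t),&&j\in S.\label{eq:yp}
\end{align}
In each slot, the determinant of this $K\times K$ system is a polynomial with constant term $1$. Hence $(y,y')$ determines $x$.

\begin{proposition}\label{prop:linear}
The code has the following two properties.
\begin{enumerate}
\item[(a)] The data $\mu$ is an $\F$-linear function of $(y,\kappa)$, and $\mu'$ is an $\F$-linear function of $(y',\kappa')$.
\item[(b)] There is an $\F$-linear map $\Delta$ such that $\Delta(\mu)$ is a codeword with data $\mu$ and with $\mu'=0$, $\kappa'=0$, $y'=0$. There is also an $\F$-linear map $\Delta'$ such that $\Delta'(\mu')$ is a codeword with data $\mu'$ and with $\mu=0$, $\kappa=0$, $y=0$.
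\end{enumerate}
\end{proposition}

Part (a) lets each receiver read his data. Part (b) will let him remove its trace from the rest of the state.

\begin{proof}
\step{Reading the Data.}
Let $v_0(z)=\prod_t(z-z_t)$, and let a dot denote the derivative in $z$. For $p\in\Gamma(\beta)$, equation \eqref{eq:y} gives
\[
\sum_{m\in T}\frac{p_m(z_t)\,y_{m,t}}{v_m(z_t)}=\sum_{j=1}^K\frac{p_j(z_t)\,x_j(z_t)}{v_j(z_t)}.
\]
The product $p_jx_j$ has degree at most $u_j+(k_j+k'_j+b_j)-2=n+k_j-2$, whereas $v_0v_j$ has degree $n+k_j$. So the residues of $p_jx_j/(v_0v_j)$ sum to zero. Dividing the last display by $\dot v_0(z_t)$ and summing over $t$, we obtain
\begin{equation}\label{eq:res}
\sum_{t=1}^n\sum_{m\in T}\frac{p_m(z_t)\,y_{m,t}}{\dot v_0(z_t)\,v_m(z_t)}=-\sum_{j=1}^K\sum_{w\in\cW_j}\frac{p_j(w)\,x_j(w)}{v_0(w)\,\dot v_j(w)}.
\end{equation}
By Lemma~\ref{lem:interp}, we can choose $p$ to equal $1$ at any one of Charlie's data points and $0$ at all his other data points. Then \eqref{eq:res} expresses that data symbol in terms of $y$ and $\kappa$.

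For Damru, take $p\in\Gamma'(\alpha)$. Equation \eqref{eq:yp} gives
\[
\sum_{j\in S}\frac{p_j(z_t)\,y'_{j,t}}{v'_j(z_t)}=\sum_{j=1}^K\frac{p_j(z_t)\,x_j(z_t)}{v'_j(z_t)}.
\]
Now $p_jx_j$ has degree at most $n+k'_j-2$, and the same argument applies.

\step{Shifting the Data.}
For $f\in\Gamma(\alpha)$, put $x_j=v'_jf_j$. This is a codeword, it vanishes on every $\cW'_j$, and \eqref{eq:yp} shows that $y'=0$. Since $v'_j$ has no zero on $\cD_j$, Lemma~\ref{lem:interp} lets us prescribe the data $\mu$ arbitrarily. A linear choice of $f$ defines $\Delta$. In the same way, the codewords $x_j=v_jf_j$ with $f\in\Gamma'(\beta)$ vanish on every $\cW_j$ and have $y=0$. They define $\Delta'$.
\end{proof}

\section{Coherent Alignment II}\label{sec:II}
We now turn the linear code into a quantum code for a generic interferometer. Keep the notation of Section~\ref{sec:I}, and let $P=G_T^{-1}G_S$.

Since $U$ is unitary, the kernel of $G'$ is the range of $G^\dagger$. It consists of the vectors $\zeta$ with $\zeta_S=P^\dagger\zeta_T$. Hence $G'_S$ is invertible, and
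\begin{equation}\label{eq:normal}
G\zeta=G_T(\zeta_T+P\zeta_S),\qquad G'\zeta=G'_S(\zeta_S-P^\dagger\zeta_T).
\end{equation}

\subsection{A Code for the Label Channel}
\begin{definition}{\bf[Label Channel]}
Let $\mathcal X_1,\dots,\mathcal X_K\subset\C^n$ be finite sets. For $x\in\prod_j\mathcal X_j$, put $y=x_T+Px_S$ and $y'=x_S-P^\dagger x_T$ in each of the $n$ slots. The {\em label channel} is the isometry $Z:\ket x\mapsto\ket y\ket{y'}$, where distinct labels denote orthonormal vectors. It has {\em spread} at most $a$ if, for each of the $2Kn$ scalar coordinates of $(x,y,y')$, the set of differences of the values taken by that coordinate has at most $a$ elements.
\end{definition}

\begin{proposition}\label{prop:label}
Let $U$ be generic, let \eqref{eq:count} hold, and let $\delta\in(0,1)$. Then there are a number $a\ge2^{1/\delta}$, a label channel of spread at most $a$, and a code for one use of this channel with error at most $\delta$. In this code, sender $j$ transmits between $(1-\delta)q_j\log a$ and $q_j\log a$ qubits to Charlie, using at most $(k_j-q_j)\log a$ ebits shared with him. The same holds for Damru with primed quantities.
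\end{proposition}
\begin{proof}
Let $\mathcal B(r,h)$ be the set of polynomials in $\Z[\alpha,\beta]$ of total degree at most $r$ with coefficients in $\{0,\dots,h-1\}$. It has $h^{\ell(r)}$ elements, where $\ell(r)=\binom{r+2MM'}{2MM'}$.

Choose a non-zero $\omega\in\Z[\alpha,\beta]$ such that the matrices of $\omega\Delta$ and $\omega\Delta'$, in the coordinates of Section~\ref{sec:I}, have entries in $\Z[\alpha,\beta]$. Let $r_0$ bound the degrees of $\omega$ and of these entries.

\step{Encoding.}
Let $h$ and $c_1$ be powers of $2$, to be chosen below. Message symbols range over $\mathcal B(r,h)$. Key and mask symbols range over $\mathcal B(r+r_0,c_1h)$. For message tuples $\mu,\mu'$ we use the codeword with coordinates $(\omega\mu,\omega\mu',\kappa,\kappa',\rho)$.

Each key symbol is one half of a maximally entangled state shared with the corresponding receiver. Each mask symbol is prepared by its sender in uniform superposition. Every sender then maps her own symbols isometrically to the label $(x_j(z_t))_{t\in[n]}$.

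\step{Substitution.}
In slot $t$, the senders replace the indeterminates by the complex numbers
\[
\beta_{jm}=P_{mj}\,\frac{v_j}{\pi_{jm}v_m}(z_t),\qquad
\alpha_{jm}=\bar P_{mj}\,\frac{v'_m}{\pi_{jm}v'_j}(z_t).
\]
This turns \eqref{eq:y} and \eqref{eq:yp} into the label channel. The substituted numbers are non-zero rational multiples of the entries of $P$ and $\bar P$, so they are algebraically independent. Each of the $n$ substitutions is therefore injective on $\Q[\alpha,\beta]$. We may thus identify the complex labels with the formal ones.

\step{Decoding.}
Put $X=\Delta(\omega\mu)$ and $X'=\Delta'(\omega\mu')$. Charlie holds $(\kappa,y)$, from which he can compute $\mu$ by Proposition~\ref{prop:linear}(a). He applies the isometry defined by the injective map
\[
(\kappa,y)\longmapsto\big(\mu,\ \kappa-\kappa(X),\ y-y(X)\big).
\]
Damru does the same with primed quantities.

The codeword $x^\circ=x-X-X'$ has zero data. By Proposition~\ref{prop:linear}(b), $X'$ contributes nothing to $\kappa$ or $y$, and $X$ contributes nothing to $\kappa'$ or $y'$. So the receivers now hold $\ket{\mu}\ket{\mu'}$ together with
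\begin{equation}\label{eq:junk}
\ket{\kappa(x^\circ),y(x^\circ)}\ \ket{\kappa'(x^\circ),y'(x^\circ)}.
\end{equation}
These vectors are orthonormal for distinct $x^\circ$, since $(y,y')$ determines the codeword.

For fixed messages, the state of the registers \eqref{eq:junk} is the uniform superposition over the box of keys and masks, translated by the key and mask coordinates of $-(X+X')$. These coordinates have degree at most $r+r_0$. Their coefficients are at most $c_0h$ in absolute value, where $c_0$ is independent of $r$ and $h$. The box has at most $Kn\,\ell(r+r_0)$ sides, each of length $c_1h$. Thus the inner product with the untranslated superposition is real and at least
\[
1-Kn\,\ell(r+r_0)\,c_0/c_1.
\]
Given $r$, choose $c_1$ so that this is at least $1-\delta/2$. The untranslated superposition does not depend on the messages. The code therefore has fidelity at least $(1-\delta/2)^2\ge1-\delta$.

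\step{Counting.}
Each scalar coordinate of $(x,y,y')$ is a polynomial in $\alpha,\beta$ of degree at most $r+r_0+1$. Its coefficients have a fixed common denominator and size $O(c_1h)$. So the spread is at most
\[
a=(c_2h)^{\ell(r+r_0+1)},
\]
for some $c_2\ge c_1$ independent of $h$. A message symbol has $\ell(r)\log h$ qubits and a key symbol has $\ell(r+r_0)\log(c_1h)$. Both numbers are at most $\log a$. Since $\ell(r)/\ell(r+r_0+1)\to1$ as $r\to\infty$, the claim follows by taking first $r$ and then $h$ large.
\end{proof}

\subsection{From Labels to Coherent States}
\begin{lemma}{\bf[Emulation Lemma]}\label{lem:emul}
Fix a label channel $Z$ of spread at most $a$. There is a constant $c$ such that, for all large $L$, the following holds. With local isometric encoders and local decoders, $n$ uses of the lossless interferometer implement $Z^{\otimes L}$ up to an error $o(1)$ as $L\to\infty$, uniformly over input states with a reference. For every input state, each mode carries at most $cL^4a^L$ photons on average.
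\end{lemma}
\begin{proof}
Let $\delta_0>0$ be a lower bound on the moduli of the non-zero differences in the definition of spread. Choose $\xi_1,\dots,\xi_L$ independently and uniformly from the complex disc of radius $\sigma$. For a non-zero string of differences $(\theta_1,\dots,\theta_L)$, condition on all the $\xi_l$ except one with $\theta_l\ne0$. This shows that
\[
\Pr\Big[\,\Big|\sum_l\xi_l\theta_l\Big|<L\,\Big]\le\frac{L^2}{\sigma^2\delta_0^2}.
\]
There are at most $2Kn\,a^L$ such strings over all coordinates. Taking $\sigma^2=4KnL^2a^L/\delta_0^2$, we can fix $\xi$ so that none of these events occurs.

Let $V_j$ be the linear map that sends a string of $L$ labels of sender $j$ to the $n$ mode coherent state of amplitude $\sum_l\xi_lx_j^{(l)}$. Let $V_C$ and $V_D$ send strings of output labels to the coherent states of amplitudes $G_T\sum_l\xi_ly^{(l)}$ and $G'_S\sum_l\xi_ly'^{(l)}$. If $\mathcal U$ denotes the $n$ uses of the interferometer, then \eqref{eq:normal} gives the exact identity
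\[
\mathcal U\,(V_1\otimes\dots\otimes V_K)=(V_C\otimes V_D)\,Z^{\otimes L}.
\]

Under each of these maps $V$, distinct strings have amplitudes at distance $\Omega(L)$. Their overlaps are $e^{-\Omega(L^2)}$, and there are only $e^{O(L)}$ strings. Hence $\|V^\dagger V-\mathbb I\|\to0$, and $V$ is within $o(1)$ in operator norm of the isometry $\tilde V=V(V^\dagger V)^{-1/2}$. The senders encode with $\tilde V_j$. The receivers apply channels that invert $\tilde V_C$ and $\tilde V_D$ on their ranges.

Finally, let $\hat a$ be the annihilation operator of one input mode. Then $\hat aV_j$ equals $V_j$ times the diagonal matrix of that mode's amplitudes. These are $O(L\sigma)$, so $\|\hat a\tilde V_j\|^2=O(L^4a^L)$.
\end{proof}

\subsection{The Inner Bound}
\begin{theorem}\label{thm:inner}
Let $U$ be generic and let $\Lambda\to\infty$. Every tuple in $\cR$ is a limit of achievable tuples divided by $\log\Lambda$. If all $e_j$ and $e'_j$ are zero, no assistance is needed.
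\end{theorem}
\begin{proof}
\step{Choice of Parameters.}
Take a tuple in $\cR$ with shares $s_j,s'_j$. Fix a small $\delta>0$ and an even $n\ge2/\delta$. Obtain $q_j,q'_j,k_j,k'_j$ by rounding $(1-\delta)n$ times $d_j,d'_j,s_j,s'_j$ down to even integers. Then $q_j\le k_j$, $q'_j\le k'_j$ and $k_j+k'_j\le n$. By \eqref{eq:R2},
\[
2\sum_jq_j\le(1-\delta)nM+\sum_{m\in T}(k_m+2-k'_m)\le2\sum_{m\in T}u_m.
\]
The second half of \eqref{eq:count} follows from \eqref{eq:R3} in the same way. Also $k_j-q_j\le ne_j+2$, and $k_j=q_j$ if $e_j=0$; the primed quantities behave likewise.

Apply Proposition~\ref{prop:label} and then Lemma~\ref{lem:emul}. Let $L$ be the largest integer with $cL^5a^L\le\Lambda$, so that
\[
L\log a=(1-o(1))\log\Lambda.
\]
Each mode carries at most $\Lambda/L\le N$ photons, whatever the input.

\step{Loss.}
Let $\hat n$ be the total photon number of the $Kn$ input modes. The Kraus operator for losing no photon is $(1-\lambda)^{\hat n/2}\ge\mathbb I-\lambda\hat n$. Since $\lambda\langle\hat n\rangle\le Kn/L\to0$, the loss changes the purified input state by $o(1)$. For large $\Lambda$, a block of $n$ channel uses therefore carries $L$ copies of the code of Proposition~\ref{prop:label}, each with error at most $2\delta$.

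\step{Outer Codes.}
We repeat this block independently, with fresh ebits. For now, let the senders apply a uniformly random Pauli operator to each message register, and let the intended receiver undo it. This turns each block into a joint Pauli channel. The probability that a given one of the $L$ copies suffers any error is at most $2\delta$.

Consider a message with $l$ qubits per copy. By subadditivity, the entropy of its error in one block is at most $L(1+4\delta l)$. Fact~\ref{fact:hash} then gives reliable transmission at any positive rate below $L((1-4\delta)l-1)$ qubits per block. The Pauli errors do not depend on the inputs. By a union bound, all $2K$ outer codes therefore succeed together with probability tending to $1$.

\step{Derandomisation.}
Fix the random Pauli operators to a value for which the fidelity is at least its average. The energy bound still holds, since it holds for every input.

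Per channel use and in units of $\log\Lambda$, the message rates are $d_j-O(\delta)-o(1)$ and the ebit rates are at most $e_j+\delta$. The same holds for Damru. Letting $\delta\to0$ slowly completes the proof.
\end{proof}

\section{The Outer Bound}\label{sec:outer}
The following bound needs neither genericity nor high energy. A singular submatrix makes the corresponding inequality vacuous.

\begin{theorem}\label{thm:outer}
Let $U$, $N$ and $\lambda$ be arbitrary, and let $(Q_j,Q'_j,E_j,E'_j)_j$ be achievable. Put $\bar g=g(N)$. If the tuple is achievable without assistance, we may instead put $\bar g=g(\Lambda)$ and $E_j=E_j'=0$. Then there exist numbers $s_j,s'_j$ with
\begin{equation}\label{eq:shares}
Q_j\le s_j\le Q_j+E_j,\qquad Q'_j\le s'_j\le Q'_j+E'_j,\qquad s_j+s'_j\le\bar g,
\end{equation}
such that, whenever $|T|=M$ and $|T'|=M'$,
\begin{align*}
2\sum_jQ_j&\le M\bar g+\sum_{j\in T}(s_j-s'_j)-\log|\det G_T|^2,\\
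2\sum_jQ'_j&\le M'\bar g+\sum_{j\in T'}(s'_j-s_j)-\log|\det G'_{T'}|^2.
\end{align*}
\end{theorem}

\subsection{Conditional Entropy Gain}
\begin{lemma}\label{lem:gain}
Let $\rho=\bigotimes_j\rho_j^{A_jF_j}$, where each $A_j$ consists of $n$ modes of finite energy and each $F_j$ is finite dimensional. Send $A_1,\dots,A_K$ through $n$ uses of the lossless interferometer, and write $F=F_1\cdots F_K$. If $G_T$ is invertible, then
\[
H(C|F)\ge\sum_{j\in T}H(A_j|F_j)+n\log|\det G_T|^2.
\]
\end{lemma}
\begin{proof}
Let $S=T^c$ and $l=nM$. Let $\mathcal M^{A_T\to CF_S}$ be the channel that appends $\bigotimes_{j\in S}\rho_j$, applies the interferometers, and discards $D$. Let $\tau^{CF_S}$ be its output on the vacuum. Displacing the input by $\zeta$ displaces $C$ by $G_T\zeta$ in each use.

Write $\mathsf D$ for the displacement operator. We use the standard identity
\[
\pi^{-l}\int\mathsf D(\zeta)\,\tau\,\mathsf D(\zeta)^\dagger\,d\zeta=\mathbb I^C\otimes\tau^{F_S}.
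\]
The thermal state on $A_T$ with $\nu$ photons per mode is $\theta_\nu=(\pi\nu)^{-l}\int e^{-\|\zeta\|^2/\nu}\ket\zeta\bra\zeta\,d\zeta$. Bounding the Gaussian weight by $1$ and changing variables gives
\[
\mathcal M(\theta_\nu)\le\nu^{-l}\,|\det G_T|^{-2n}\ \mathbb I^C\otimes\rho^{F_S}.
\]
Let $\bar n$ be the mean photon number of $A_T$. By data processing and operator monotonicity of the logarithm,
\begin{align*}
-H(A_T|F_T)+l\log(1+\nu)+\bar n\log(1+1/\nu)
&=D\big(\rho^{A_TF_T}\,\big\|\,\theta_\nu\otimes\rho^{F_T}\big)\\
&\ge D\big(\rho^{CF}\,\big\|\,\mathcal M(\theta_\nu)\otimes\rho^{F_T}\big)\\
&\ge-H(C|F)+l\log\nu+n\log|\det G_T|^2.
\end{align*}
Letting $\nu\to\infty$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:outer}}
\begin{proof}
Consider a sequence of codes achieving the tuple. Let $A_j$ denote the modes of sender $j$ after the loss. Put $F_j=R_jB_j$ and $F'_j=R'_jB'_j$. We first treat $\bar g=g(N)$.

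\step{Energy.}
The senders are independent. So the centred photon number of an output mode is a convex combination of those of the input modes in the same use. By subadditivity and the concavity of $g$,
\begin{equation}\label{eq:energy}
H(A_j)\le n\bar g,\qquad H(C)\le nM\bar g,\qquad H(D)\le nM'\bar g.
\end{equation}

\step{Reliability.}
Since $I(R_j:B_j)=0$, we have $I(A_j:F_j)\ge I(R_j:A_jB_j)$. Charlie's output $\hat R_j$ is obtained from $A_jB_j$ and from systems independent of $R_jA_jB_j$. Data processing and Fact~\ref{fact:fano} therefore give the first inequality below. The second follows in the same way from $I(C:F)\ge I(R:CB)$, where $R=R_1\cdots R_K$ and $B=B_1\cdots B_K$:
\begin{equation}\label{eq:rel}
I(A_j:F_j)\ge2nQ_j-o(n),\qquad I(C:F)\ge2n\sum_jQ_j-o(n).
\end{equation}
The primed versions hold for Damru.

\step{The Shares.}
Pass to a subsequence along which $-\frac1nH(A_j|F_j)\to t_j$ and $-\frac1nH(A_j|F'_j)\to t'_j$ for all $j$. This is possible because these quantities are bounded by $\bar g$ in absolute value. Lemma~\ref{lem:gain}, \eqref{eq:energy} and \eqref{eq:rel} give
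\begin{equation}\label{eq:t}
2\sum_jQ_j\le M\bar g+\sum_{j\in T}t_j-\log|\det G_T|^2,
\end{equation}
and the analogous inequality for Damru with $t'_j$. It remains to find shares satisfying \eqref{eq:shares} with $t_j\le s_j-s'_j\le-t'_j$.

Weak monotonicity can be written as
\[
-H(A_j|F_j)\le H(A_j|F'_j)=H(A_j)-I(A_j:F'_j).
\]
Together with \eqref{eq:energy} and \eqref{eq:rel}, it implies
\[
t_j\le-t'_j,\qquad t_j\le\bar g-2Q'_j,\qquad Q_j+Q'_j\le\bar g.
\]
Next, $H(F_j)\le n(Q_j+E_j)+o(n)$, while $H(A_jF_j)\ge\frac12I(A_jF_j:F'_j)\ge nQ'_j-o(n)$. Thus $t_j\le Q_j+E_j-Q'_j$. Using also the primed versions of these bounds, we have
\[
t_j\le t_j^+:=\min\{Q_j+E_j-Q'_j,\ \bar g-2Q'_j\},\qquad
-t'_j\ge t_j^-:=-\min\{Q'_j+E'_j-Q_j,\ \bar g-2Q_j\}.
\]
The set defined by \eqref{eq:shares} is non-empty and convex. On it, $s_j-s'_j$ ranges over exactly $[t_j^-,t_j^+]$. By the last display, this interval meets the non-empty interval $[t_j,-t'_j]$. This proves the theorem for $\bar g=g(N)$.

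\step{Loss as an Energy Constraint.}
Now let the codes be unassisted, and suppose that $1/\lambda<N$. Model the loss in each mode by
\[
\hat a_{\rm out}=\sqrt{1-\lambda}\,\hat a+\sqrt\lambda\,\hat e,\qquad\hat f=\sqrt\lambda\,\hat a-\sqrt{1-\lambda}\,\hat e,
\]
with $\hat e$ in the vacuum. Perform a heterodyne measurement on each lost mode $\hat f$. This measures $\hat Y=\hat f+\hat v^\dagger$, where $\hat v$ is another vacuum mode, and it does not affect the code. With $c=\sqrt{(1-\lambda)/\lambda}$ we have
\[
\hat a_{\rm out}-c\hat Y=\lambda^{-1/2}\hat e-c\,\hat v^\dagger.
\]
If $\hat b$ denotes this operator, then $\langle\hat b^\dagger\hat b\rangle=c^2\le1/\lambda$ for every input. So the centred photon number of each mode, conditioned on all the outcomes $Y$, is at most $1/\lambda$ on average.

Conditioned on $Y$, the senders are still independent, and the conditional errors average to the error of the code. Repeat the proof for each value of $Y$ and average the entropies. Inequality \eqref{eq:energy} now holds with $\bar g=g(1/\lambda)$, by concavity. Inequality \eqref{eq:rel} still holds, because the $B_j$ are trivial and the bound in Fact~\ref{fact:fano} is affine in the error. All the remaining inequalities are linear in the entropies, so the conclusion follows.
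\end{proof}

\section{Asymptotic High Energy Analysis}\label{sec:asymp}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Achievability is Theorem~\ref{thm:inner}. For the converse, genericity makes every $G_T$ invertible. By \eqref{eq:normal}, the same is true of every $G'_{T'}$. In both parts of the theorem we may apply Theorem~\ref{thm:outer} with $\bar g=g(\Lambda)=\log\Lambda+O(1)$. Divide its inequalities by $\log\Lambda$, and pass to a subsequence along which the normalised shares converge. The determinant terms vanish in the limit, which leaves \eqref{eq:R1}--\eqref{eq:R3}.
\end{proof}

In the corollaries below, degrees of freedom are meant in the sense of Theorem~\ref{thm:main}. In particular, every statement involving entanglement assistance assumes $\lambda\le1/N$.

\subsection{The QMAC}
\begin{corollary}\label{cor:mac}
For a generic interferometer, the degrees of freedom region of the QMAC with $K$ senders and $M<K$ received modes is given by $0\le d_j\le1$ and
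\[
2\sum_{j=1}^Kd_j\le M+\sum_{j\in T}\min\{1,\,d_j+e_j\}\qquad\text{whenever }|T|=M.
\]
The unassisted sum capacity is $\big(\frac{KM}{2K-M}+o(1)\big)\log\Lambda$.
\end{corollary}
\begin{proof}
Here $s'_j=0$, so \eqref{eq:R3} holds automatically and it is best to take $s_j=\min\{1,d_j+e_j\}$. By convexity and symmetry, the unassisted sum is maximised at a point with all $d_j$ equal to some $d$. The constraint is then $2Kd\le M+Md$.
\end{proof}

Senders who could encode jointly would undo $U$ and obtain $M$ degrees of freedom. So the independence of the senders costs less than a factor of two. By the corollary, they recover the full $M$ if each has $1-M/K$ degrees of freedom of entanglement with Charlie.

Taking $K=2$, $M=1$ and giving the second sender no message answers the question of Wang and Jiang \cite{WJ} to leading order, for transcendental transmissivities.

\begin{corollary}\label{cor:helper}
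Consider a beam splitter of transcendental transmissivity whose second input is held by a passive helper. Let both inputs have energy $N$ and suffer loss $\lambda$. Then the unassisted quantum capacity is $(\frac12+o(1))\log\Lambda$ as $\Lambda\to\infty$.
\end{corollary}

\begin{remark}
Gaussian control states cannot give this growth, even if they are correlated across $n$ uses of a lossless beam splitter. If the inputs have covariance matrices $\Sigma_1$ and $\Sigma_2$, the outputs have $\eta\Sigma_1+(1-\eta)\Sigma_2$ and $(1-\eta)\Sigma_1+\eta\Sigma_2$. These are within a constant factor of each other. The entropy of a Gaussian state is monotone in its covariance matrix, and scaling that matrix up by a constant adds $O(n)$. Hence the sum rate term $H(C)-H(D)$ in the region of \cite{YHD} is $O(n)$, uniformly in the energy.
\end{remark}

\subsection{The QIC}
\begin{corollary}\label{cor:qic}
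Let Alice send $d$ degrees of freedom to Charlie, and Bob send $d'$ to Damru, through a beam splitter of transcendental transmissivity. The unassisted region consists of the non-negative pairs with
\[
2d+d'\le1,\qquad d+2d'\le1.
\]
For $\lambda\le1/N$, the region is the same with entanglement at any rate $O(\log N)$ between Alice and Charlie and between Bob and Damru.
\end{corollary}
\begin{proof}
We have $s'_1=s_2=0$. The binding constraints are $2d\le1-s'_2$ and $2d'\le1-s_1$. They are weakest at $s_1=d$ and $s'_2=d'$, whatever the available entanglement.
\end{proof}

\begin{corollary}\label{cor:x}
For a generic interferometer in which every sender has a message for both receivers, the unassisted sum capacity is $\big(\frac{M^2+M'^2}{K}+o(1)\big)\log\Lambda$.
\end{corollary}
\begin{proof}
By convexity and symmetry we may take $d_j=d$ and $d'_j=d'$ for all $j$. Then \eqref{eq:R2} and \eqref{eq:R3} read
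\[
(2K-M)d+Md'\le M,\qquad M'd+(2K-M')d'\le M'.
\]
Adding $M$ times the first to $M'$ times the second gives $K^2(d+d')\le M^2+M'^2$. Both constraints are tight at $d=(M/K)^2$ and $d'=(M'/K)^2$, where also $d+d'\le1$.
\end{proof}

\begin{remark}
For a fixed target tuple and a fixed accuracy, genericity is needed only to make the substitutions in Proposition~\ref{prop:label} injective on finitely many labels. Apart from the invertibility of $G_T$, this asks that one non-zero polynomial in $(P,\bar P)$ should not vanish. For a beam splitter the phase of $P$ is free, and such a polynomial vanishes on the whole circle $|P|=r$ for only finitely many $r$. So all but finitely many transmissivities, rational ones included, reach a given point of $\cR$ to within a given accuracy.
\end{remark}

\section{Conclusion}
We have found the degrees of freedom region for quantum information over a generic interferometer with single mode senders and two receivers. The result holds for arbitrary message sets and, when $\lambda\le1/N$, for arbitrary limited entanglement between senders and receivers. For these channels, the optimal sacrifice of one sender for another takes a simple form: each sender spends part of her mode on a coherent mask that decouples the messages of the others.

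The result is a leading order one. Our $o(\log\Lambda)$ term depends on the interferometer, and we have not tried to make it small at practical energies. We have not determined the region for non-generic interferometers such as the balanced beam splitter, for three or more receivers, or for entanglement assistance when the loss is the binding constraint.

\appendix
\section{Appendix}
\begin{lemma}{\bf[Staircase Lemma]}\label{lem:stair}
Let $(u_m)_{m\in T_0}$ and $(u_j)_{j\in S_0}$ be non-negative integers with $u_m\le u_j$ for all $m\in T_0$ and $j\in S_0$. Then there are $\pi_{jm}\in\Q[z]$ of degree at most $u_j-u_m$ such that the map
\[
\bigoplus_{m\in T_0}\cP_{u_m}\longrightarrow\bigoplus_{j\in S_0}\cP_{u_j},\qquad(f_m)_m\longmapsto\Big(\sum_m\pi_{jm}f_m\Big)_j
\]
has rank $\min\{\sum_mu_m,\sum_ju_j\}$.
\end{lemma}
\begin{proof}
Ignore summands of dimension zero. Starting at $0$, lay out consecutive integer intervals $I_m$ of lengths $u_m$, which we call sources. Starting again at $0$, lay out consecutive intervals $I_j$ of lengths $u_j$, which we call targets. A source meets at most two targets.

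Join $m$ to $j$ if $I_m$ meets $I_j$. This graph is a forest: if we list the non-empty intersections from left to right, each one involves an interval that has not appeared before. Put $\pi_{jm}=0$ on non-edges. On edges we define $\pi_{jm}$ as follows, and at the same time we match source monomials to target monomials.
\begin{enumerate}
\item If $I_m$ lies inside $I_j$ at offset $e$, put $\pi_{jm}=z^e$. Match every monomial of source $m$ to its image.
\item If $I_m$ begins with the last $i<u_m$ points of $I_j$, put $\pi_{jm}=z^{u_j-u_m}$. Match the $i$ highest monomials of source $m$ to their images, which are the $i$ highest monomials of target $j$. If there is a next target $j'$, put $\pi_{j'm}=1$, and match the other $u_m-i$ monomials of source $m$ to the lowest monomials of target $j'$.
\end{enumerate}
The matched target monomials correspond exactly to the positions covered by sources. So the matching has size $\min\{\sum_mu_m,\sum_ju_j\}$.

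Consider the bipartite graph of non-zero entries of the map in the monomial bases. Each monomial has at most one neighbour in any given summand. A cycle in this graph would therefore project to a closed walk without backtracking in the forest above, which is impossible. Hence the square submatrix on the matched monomials has exactly one perfect matching, and its determinant is $\pm1$.
\end{proof}

\end{document}
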